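# When Is Silence Golden? The Price of Selective Response for GenAI

Claude

*Autonomous unpublished manuscript*

## Abstract

A Generative AI (GenAI) platform can decline to answer, send its users to a human forum, and train on what they write there. Taitler and Ben-Porat showed that such *selective response* can raise revenue while either helping or harming users. In their model, we determine how much a revenue-maximizing GenAI can harm users relative to always responding. Suppose that the elasticity of revenue with respect to traffic lies between $1$ and $\alpha$. Up to an additive term independent of the horizon, the worst-case welfare loss is an explicit factor $H(\alpha)$. This factor equals $1$ exactly when $\alpha\le\alpha^\star\approx4.6$, and it grows like $2^\alpha/(e\alpha\ln\alpha)$. The result covers all learning curves and discount factors, and does not need the model's Lipschitz assumption. With that assumption and $\alpha\le4.59$, users lose nothing at any horizon. If softmax choice is replaced by arbitrary symmetric unimodal noise, under the analogous Lipschitz assumption, the sharp threshold is $3$.

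## 1 Introduction

"Speech is silver, silence is golden" does not say who gets the gold. The question matters for Generative AI (GenAI). An unanswered query may end up on a forum like Stack Overflow, where it produces training data. Silence is thus an investment. GenAI decides how much to invest, and its users bear part of the cost.

Taitler and Ben-Porat [1] introduced a model of this decision, which they call *selective response*. Their examples point in opposite directions. With quadratic revenue, a silent period benefits both GenAI and its users. With step-function revenue, the optimal strategy leaves users worse off than always responding, by an unbounded factor. The examples also differ in their learning curves, horizons and user populations, so it is unclear what causes the harm.

We ask: *when can users safely let a self-interested GenAI decide whether to answer, and how much can they lose otherwise?*

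**Our contribution.** Our first contribution is conceptual. We identify returns to scale as the quantity that governs the worst case. Throughout the introduction, the elasticity of revenue with respect to traffic lies in $[1,\alpha]$, as it does for $r(p)=p^\alpha$. One might expect any convexity to create a conflict, since GenAI then gains from serving fewer users in more concentrated bursts. Over a wide range, no conflict arises.

**Theorem 1.1** (Informal statement of Theorem 3.2). *Under the Lipschitz assumption of [1], if $\alpha\le4.59$, every revenue-optimal strategy gives users at least the welfare of always responding.*

This covers every polynomial revenue of degree at most four with non-negative coefficients. Our second contribution is technical: we find the worst-case long-run loss for every $\alpha$.

**Theorem 1.2** (Informal statement of Theorem 4.1 and Proposition 4.2). *Up to an additive term independent of the horizon, revenue-optimal selective response reduces welfare by at most an explicit factor $H(\alpha)$, and this is tight. The factor is $1$ if and only if $\alpha\le\alpha^\star\approx4.6$. The additive term depends only on $\alpha$ under the Lipschitz assumption, and also on user sensitivity without it.*

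We then examine other choice models and give a regulatory rule that, under the Lipschitz assumption, protects users whatever the revenue function.

### 1.1 Related Work

The closest work is [1]. It shows that revenue and welfare can move together or apart (Observation 3.1) and that the harm can be unbounded (proof of Theorem B.1). It also gives conditions under which a one-round change helps users (Theorem 5.1 and Corollary 6.1), and simulates cutoff strategies for $r(p)=p^\alpha$. To our knowledge, no earlier result bounds the harm done by an unconstrained revenue maximizer in this model. We use its monotonicity argument (Proposition 4.2 there) in the first half of Lemma A.1.

Other work on GenAI and its data sources studies retraining times [2], data sharing [3], and routing questions to forums [4]. Peyronnet [5] compares private and socially optimal stationary extraction rates in a different model, in which users make no choices. In economics, Spence [6] showed that a monopolist may overprovide or underprovide quality, and Hagiu and Wright [7] study firms that learn from the customers they serve. Here, GenAI learns from those it does not serve.

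Two of our tools have familiar ancestors. Reweighting non-negative continuation values appears in Quah and Strulovici [8]. Certifying a global ratio by pointwise inequalities with two multipliers is in the spirit of smoothness arguments [9].

## 2 Model

We use the model of [1]. An instance consists of a horizon $T$ and a tuple $\langle a,\gamma,r,\beta,w^s\rangle$.

**GenAI and Forum.** GenAI picks a strategy $\mathbf x\in[0,1]^T$, where $x_t$ is the fraction of its queries that it answers in round $t$. With $D$ units of data, its accuracy is $a(D)$, where $a:[0,T]\to[0,1]$ has a positive derivative. Forum gives users a fixed utility $w^s\in[0,1]$.

**Users and Data Accumulation.** Let $\sigma(z)=1/(1+e^{-z})$, and let $\beta>0$ be the users' sensitivity. The share of users that GenAI serves and its stock of data satisfy
$$p_t=x_t\,\sigma\big(\beta(x_ta(D_t)-w^s)\big),\qquad D_1=0,\qquad D_{t+1}=D_t+1-p_t .$$

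**Revenue and User Welfare.** For a non-decreasing Lipschitz function $r\geq 0$ and a discount factor $\gamma\in(0,1]$,
$$U(\mathbf x)=\sum_{t=1}^T\gamma^tr(p_t),\qquad W(\mathbf x)=\sum_{t=1}^Tw_t,\qquad w_t=p_ta(D_t)+(1-p_t)w^s .$$
A strategy is *revenue-optimal* if it maximizes $U$. Our benchmark is the always-responding strategy $\bar{\mathbf x}=(1,\dots,1)$, whose quantities carry a bar.

**Assumptions and Notation.** Define GenAI's *advantage* as $z(D)=\beta(a(D)-w^s)$. Write $z_t=z(D_t)$ and $q_t=\sigma(z_t)$. As $x_t$ varies, $p_t$ ranges over $[0,q_t]$, and
$$w_t=w^s+p_tz_t/\beta\ \ge0. \tag{1}$$

For $\alpha\ge1$, let $\mathcal R_\alpha$ contain the revenue functions with $r(0)=0$ that are positive on $(0,1]$ and for which
$$r(p)/p\ \text{ is non-decreasing}\qquad\text{and}\qquad r(p)/p^\alpha\ \text{ is non-increasing}.$$
For differentiable $r$, this says that the elasticity $pr'(p)/r(p)$ lies in $[1,\alpha]$.

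The following is a standing assumption in [1]. We impose it only where stated.

**Assumption 2.1.** The function $a$ is $L_a$-Lipschitz with $\beta L_a\le4$.

We set $m=0$ if Assumption 2.1 holds and $m=\lfloor e^\beta\rfloor$ otherwise.

**Example 2.2.** Let $w^s=0$, $\gamma=1$ and $r(p)=p^\alpha$, and let $T$ be large. Suppose that $\sigma(z(D))$ stays near $0.6$ until $D=0.9T$ and then quickly rises to $0.9$. Always responding collects about $0.4T$ data and never reaches the breakthrough. It yields $U\approx0.6^\alpha T$ and $\beta W\approx0.243T$. Staying silent until the breakthrough yields $U\approx0.1\cdot0.9^\alpha T$ and $\beta W\approx0.198T$. Users prefer not to wait. GenAI agrees if $\alpha=2$, but not if $\alpha=6$.

## 3 When Selective Response Is Harmless

At advantage $z>0$, a fully answered round gives users a surplus over Forum proportional to $z\sigma(z)$. With power revenue, it gives GenAI $\sigma(z)^\alpha$. The surplus per unit of revenue is therefore proportional to
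$$\rho(z)=\frac{z}{\sigma(z)^{\alpha-1}} .$$
Selective response moves revenue from low advantages to high ones, so the shape of $\rho$ matters. Let
$$\alpha_0=1+1/\mathcal W(e^{-1})=4.5911\ldots,$$
where $\mathcal W$ is the Lambert function. The number $\mathcal W(e^{-1})$ also appears in the one-round welfare threshold of [1].

**Lemma 3.1.** *If $\alpha\le\alpha_0$, then $\rho$ is increasing on $(0,\infty)$. Otherwise, the equation $(\alpha-1)z=1+e^z$ has two roots, and they satisfy $0<z_-<\ln(\alpha-1)<z_+$. In that case, $\rho$ strictly increases on $(0,z_-]$, strictly decreases on $[z_-,z_+]$, and strictly increases on $[z_+,\infty)$.*

Let $K(\alpha)=\sup_{0<y\le y'}\rho(y)/\rho(y')$. By the lemma, it equals $1$ for $\alpha\le\alpha_0$ and $\rho(z_-)/\rho(z_+)$ otherwise.

**Theorem 3.2.** *Suppose that Assumption 2.1 holds and $r\in\mathcal R_\alpha$. Every revenue-optimal $\mathbf x$ satisfies*
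$$W(\bar{\mathbf x})\le K(\alpha)\,W(\mathbf x).$$
*In particular, if $\alpha\le\alpha_0$, then $W(\mathbf x)\ge W(\bar{\mathbf x})$.*

**Proof sketch of Theorem 3.2.** Over the rounds in which the benchmark is worse than Forum, every strategy weakly improves total welfare. For the other rounds, note that GenAI can switch to full response at any time. Hence an optimal strategy earns at least the benchmark's revenue on every suffix of the horizon. This comparison survives any increasing reweighting of the rounds, and weights derived from $\rho$ turn revenue into surplus. Appendix B gives the full proof.

The theorem has content in the harmless range. In Example 2.2 of [1], $r(p)=p^2$, Assumption 2.1 holds, and always responding is strictly suboptimal.

## 4 The Price of Selective Response

The factor $K$ accounts for trades between all pairs of advantages, but GenAI does not want all of them. Giving up a unit of answers at advantage $y_0$ costs it $\sigma(y_0)^{\alpha-1}$. The resulting data saves one round, which is worth $\sigma(y_1)^\alpha$ if spent at advantage $y_1$. Accordingly, we call a pair $0<y_0<y_1$ *admissible* if
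$$\sigma(y_0)^{\alpha-1}\le\sigma(y_1)^\alpha, \tag{2}$$
and define
$$H(\alpha)=\sup\Big(\{1\}\cup\big\{\rho(y_0)/\rho(y_1):(y_0,y_1)\text{ is admissible}\big\}\Big).$$
Our main result is that this two-variable problem captures the worst case over all instances.

**Theorem 4.1.** *Fix $\alpha\ge1$.*

1. *There is a constant $c_\alpha$, depending only on $\alpha$, such that in every instance with $r\in\mathcal R_\alpha$, every revenue-optimal $\mathbf x$ satisfies*
$$W(\bar{\mathbf x})\le H(\alpha)\,W(\mathbf x)+c_\alpha(m+1).$$
2. *Let $1\le h<H(\alpha)$. There is a family of instances, one for each large $T$, that have $r(p)=p^\alpha$, $\gamma=1$ and a fixed $\beta$, and satisfy Assumption 2.1. In these instances, every revenue-optimal $\mathbf x$ satisfies*
$$W(\bar{\mathbf x})\ge h\,W(\mathbf x)+\Omega(T).$$

**Proof sketch of Theorem 4.1.** Let $y$ be the benchmark's final advantage. We draw two curves in the revenue–surplus plane. One records what a unit of answers is worth at advantages below $y$. The other records what a round is worth at advantages above $y$, with surplus scaled by at most $H(\alpha)$. The key step shows that a line separates the curves. Its slope prices revenue and its intercept prices time.

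We sum the resulting inequalities over the rounds. The time terms cancel, up to a bounded error, because every query becomes either an answer or data. The two strategies visit different data levels, and an interlacing argument bounds this second error. Part 2 generalizes Example 2.2. Appendix C gives the full proof.

Next, we locate the phase transition. Define
$$\alpha^\star=\inf_{z>0}\ \frac{\ln\sigma(z\sigma(z))}{\ln\sigma(z\sigma(z))-\ln\sigma(z)} .$$

**Proposition 4.2.**

1. *$H(\alpha)=1$ if and only if $\alpha\le\alpha^\star$. Moreover, $4.591<\alpha^\star<4.601$.*
2. *For $\alpha\ge5$, we have $H(\alpha)=K(\alpha)=\rho(z_-)/\rho(z_+)$.*
3. *As $\alpha\to\infty$, we have $H(\alpha)\sim 2^\alpha/(e\,\alpha\ln\alpha)$.*

Numerically, $\alpha^\star\approx4.600$, $H(5)\approx1.06$ and $H(10)\approx9.8$. For $\alpha\le\alpha^\star$, the users' total loss stays bounded however long the interaction lasts. For every larger $\alpha$, it can grow linearly in $T$. For $\alpha\ge5$ and under Assumption 2.1, Theorem 3.2 gives the optimal factor with no additive term.

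## 5 The Role of User Choice and Increasing Returns

The constant $\alpha^\star$ is specific to softmax choice, but the phenomenon is more general. Replace $\sigma$ by the continuous distribution function $\Phi$ of a symmetric unimodal taste shock. Thus $\Phi(0)=1/2$, and $\Phi$ is concave on $[0,\infty)$. The analogue of Assumption 2.1 is that $D\mapsto\Phi(z(D))$ is $1$-Lipschitz.

**Theorem 5.1.** *For every such $\Phi$, under this Lipschitz condition, if $r\in\mathcal R_3$ then every revenue-optimal $\mathbf x$ satisfies $W(\mathbf x)\ge W(\bar{\mathbf x})$. For every $\alpha>3$, this fails for uniform shocks and $r(p)=p^\alpha$, where the loss can be $\Omega(T)$.*

Returning to softmax choice, the lower bound on elasticity cannot simply be dropped. Where revenue is flat, GenAI can turn users away at no cost.

**Observation 5.2.** *For every $h\ge1$, there is an instance satisfying Assumption 2.1, with $r(p)/p$ non-increasing, in which every revenue-optimal $\mathbf x$ has $W(\bar{\mathbf x})>h\,W(\mathbf x)$.*

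## 6 Regulating Selective Response When Revenue Is Unknown

A regulator may not know $r$. It can still require full response once GenAI is popular enough. The *$s$-rule* requires $x_t=1$ whenever $q_t>s$. The $1/2$-rule thus permits silence only while GenAI is no better than Forum.

**Corollary 6.1.** *Consider instances satisfying Assumption 2.1.*

1. *Every strategy that obeys the $1/2$-rule satisfies $W(\mathbf x)\ge W(\bar{\mathbf x})$.*
2. *For every $s\in(1/2,1)$ and $h\ge1$, there is an instance with power revenue in which every $\mathbf x$ that maximizes revenue subject to the $s$-rule has $W(\bar{\mathbf x})>h\,W(\mathbf x)$.*

## 7 Discussion and Future Work

With moderately increasing returns, a revenue-maximizing GenAI causes users no long-run loss from selective response, whatever its learning curve or patience. With stronger returns, the worst-case loss grows exponentially in the elasticity.

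Several questions remain. First, for $\alpha_0<\alpha\le\alpha^\star$, an interval shorter than $0.01$, we prove under Assumption 2.1 that the loss is bounded, but do not decide when it is zero. Second, without Assumption 2.1 our additive term is exponential in $\beta$, and we have not optimized it. Third, our benchmark is always responding, so a harmless strategy may still be far from welfare-optimal. Finally, like [1], we treat a single GenAI and a passive Forum.

## A Notation and Auxiliary Lemmas

We write $\theta=\alpha-1$ and $u(z)=r(\sigma(z))/\sigma(z)$, and set $\bar p_t=0$ for $t\le0$. Since $p_t\le q_t$, every $r\in\mathcal R_\alpha$ satisfies
$$r(p_t)\le p_t\,u(z_t). \tag{3}$$

**Lemma A.1.** *Fix any strategy and $1\le i\le j\le T+1$. At most $j-i+m$ of the points $D_1,\dots,D_{T+1}$ lie in $[\bar D_i,\bar D_j)$. In particular, $D_t\ge\bar D_{t-m}$ for $m<t\le T+1$.*

**Proof.** Suppose first that Assumption 2.1 holds. Since $\sigma'\le1/4$, the map $f(D)=D+1-\sigma(z(D))$ is non-decreasing. We have $D_{t+1}\ge f(D_t)$ and $\bar D_{i+1}=f(\bar D_i)$. Hence $D_t\ge\bar D_i$ implies $D_{t+1}\ge\bar D_{i+1}$. Iterating $j-i$ times gives the bound.

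In general, let
$$b(D)=1+e^{z(D)}=\frac1{1-\sigma(z(D))},\qquad \tau(D)=\int_0^Db(v)\,dv .$$
Since $b$ is increasing,
$$\tau(D_{t+1})-\tau(D_t)\ge1,\qquad \tau(\bar D_{l+1})-\tau(\bar D_l)\le\frac{b(\bar D_{l+1})}{b(\bar D_l)}=:1+\varepsilon_l,$$
where $\varepsilon_l\ge0$. The range of $z$ has length at most $\beta$, so
$$\sum_l\varepsilon_l\le\prod_l(1+\varepsilon_l)-1\le e^\beta-1.$$
If $n$ of the points lie in $[\bar D_i,\bar D_j)$, then $n-1\le\tau(\bar D_j)-\tau(\bar D_i)\le j-i+e^\beta-1$. As $n$ is an integer, the bound follows.

Finally, $D_t<\bar D_{t-m}$ would place $t$ points in $[\bar D_1,\bar D_{t-m})$, where at most $t-1$ are allowed. ∎

**Lemma A.2.** *If $\mathbf x$ is revenue-optimal and $0\le\lambda_1\le\dots\le\lambda_T$, then $\sum_t\lambda_tr(p_t)\ge\sum_t\lambda_tr(\bar p_{t-m})$.*

**Proof.** Consider following $\mathbf x$ before round $j$ and responding fully from round $j$ onward. By Lemma A.1, this serves at least $\bar p_{t-m}$ users in each round $t\ge j$. Optimality of $\mathbf x$ gives
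$$A_j:=\sum_{t\ge j}\gamma^t\big(r(p_t)-r(\bar p_{t-m})\big)\ge0 .$$
The sequence $\nu_t=\lambda_t\gamma^{-t}$, with $\nu_0=0$, is non-decreasing. The difference between the two sides of the claim equals $\sum_j(\nu_j-\nu_{j-1})A_j\ge0$. ∎

**Lemma A.3.** *Suppose that Assumption 2.1 holds, and let $k$ be the number of rounds with $\bar z_t\le0$. Every strategy satisfies $\sum_{t\le k}w_t\ge\sum_{t\le k}\bar w_t$.*

**Proof.** These rounds form a prefix, and we may assume $k\ge1$. Let $\Delta_t=D_t-\bar D_t$. Then $\Delta_1=0$ and $p_t-\bar p_t=\Delta_t-\Delta_{t+1}$. By Lemma A.1, $\Delta_t\ge0$ and $z_t\ge\bar z_t$. Therefore
$$\sum_{t\le k}(p_tz_t-\bar p_t\bar z_t)\ge\sum_{t\le k}\bar z_t(\Delta_t-\Delta_{t+1})=\sum_{t=2}^k(\bar z_t-\bar z_{t-1})\Delta_t-\bar z_k\Delta_{k+1}\ge0 .$$
The claim follows from (1). ∎

## B Proofs Omitted from Section 3

**Proof of Lemma 3.1.** The derivative $(\ln\rho)'(z)=1/z-\theta/(1+e^z)$ has the sign of the strictly convex function
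$$\psi(z)=1+e^z-\theta z .$$
If $\theta\le1$, then $\psi>0$ on $(0,\infty)$. If $\theta>1$, its minimum is $\psi(\ln\theta)=1+\theta-\theta\ln\theta$. This is negative exactly when $\ln\theta-1/\theta>1$, that is, when $\theta>1/\mathcal W(e^{-1})$. In that case, since $\psi(0)=2$, there is one positive root on each side of $\ln\theta$, and $\psi$ is negative exactly between them. ∎

**Proof of Theorem 3.2.** Write $K=K(\alpha)$, and let $\rho_r(z)=z/u(z)$ for $z>0$. The ratio $\rho_r/\rho=\sigma^\alpha/r(\sigma)$ is non-decreasing. Hence $\rho_r(y)\le K\rho_r(y')$ whenever $0<y\le y'$.

Take $k$ from Lemma A.3. Set $\lambda_t=0$ for $t\le k$ and $\lambda_t=\inf_{z\ge\bar z_t}\rho_r(z)$ for $t>k$. These weights are non-negative and non-decreasing. For $t>k$, we have $z_t\ge\bar z_t>0$, so (3) gives
$$p_tz_t\ge\rho_r(z_t)\,r(p_t)\ge\lambda_tr(p_t).$$
We also have $\bar p_t\bar z_t=\rho_r(\bar z_t)\,r(\bar p_t)\le K\lambda_tr(\bar p_t)$. Lemma A.2 with $m=0$ now yields
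$$\sum_{t>k}\bar p_t\bar z_t\le K\sum_{t>k}p_tz_t .$$
By (1) and $K\ge1$, it follows that $\sum_{t>k}\bar w_t\le K\sum_{t>k}w_t$. Adding Lemma A.3 and using $w_t\ge0$ proves the theorem. ∎

## C Proofs Omitted from Section 4

### C.1 The Upper Bound

We use two lemmas, which we prove after the main argument. The first provides the separating line.

**Lemma C.1.** *There is a constant $c=c(\alpha)\ge1$ with the following property. For every $r\in\mathcal R_\alpha$ and $y\in\mathbb R$, there are $h\in[1,H(\alpha)]$ and $\lambda,\mu\ge0$ such that*

- *(a) $z\le\lambda u(z)-\mu$ for all $z\le y$;*
- *(b) $h\,\sigma(z)z\ge\lambda r(\sigma(z))-\mu$ for all $z\ge y$;*
- *(c) $\lambda u(y)\le c|y|$ and $\mu\le c|y|$.*

The second compares sums along the two data trajectories.

**Lemma C.2.** *Let $g=g_1-g_2\ge0$ on $[0,\bar D_{T+1}]$, where $g_1$ and $g_2$ are non-negative and non-decreasing. Every strategy satisfies*
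$$\sum_{t\le T:\ D_t<\bar D_{T+1}}g(D_t)\le\sum_{t\le T}g(\bar D_t)+(m+1)\,g_1(\bar D_{T+1}).$$

**Proof of Theorem 4.1, Part 1.** Apply Lemma C.1 with $y=z(\bar D_{T+1})$, and note that $|y|\le\beta$. Let $1,\dots,n$ be the rounds with $D_t<\bar D_{T+1}$.

*Step 1: pointwise bounds.* Writing $z=z(D)$, define
$$g(D)=\sigma(z)\big(\lambda u(z)-\mu-z\big).$$
By (a), $g\ge0$ on $[0,\bar D_{T+1}]$. For $t\le n$, inequality (3) and $p_t\le q_t$ give
$$\lambda r(p_t)-p_tz_t\le p_t\big(\lambda u(z_t)-\mu-z_t\big)+\mu p_t\le g(D_t)+\mu p_t. \tag{4}$$
For the strategy $\bar{\mathbf x}$, (4) holds with equality in every round. For $t>n$, (3) and (b) give
$$\lambda r(p_t)-hp_tz_t\le\frac{p_t}{q_t}\big(\lambda r(q_t)-hq_tz_t\big)\le\mu. \tag{5}$$

*Step 2: the terms in $g$.* Write $g=g_1-g_2$, where
$$g_1=\lambda r(\sigma(z))+z+2\beta,\qquad g_2=\mu\sigma(z)+(1+\sigma(z))z+2\beta .$$
Both are non-negative because $z\ge-\beta$. Both are non-decreasing, where for $g_2$ we use $|z|\sigma'(z)\le|z|e^{-|z|}<1$. By (c), $g_1(\bar D_{T+1})\le(c+3)\beta$. Lemma C.2 therefore gives
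$$\sum_{t\le n}g(D_t)\le\sum_{t\le T}g(\bar D_t)+(m+1)(c+3)\beta. \tag{6}$$

*Step 3: the terms in $\mu$.* We claim that $D_{n+1}\ge\bar D_{T+1}-m$. If $n<T$, this follows from the definition of $n$. If $n=T\ge m$, Lemma A.1 gives $D_{T+1}\ge\bar D_{T+1-m}\ge\bar D_{T+1}-m$. If $m>T$, it is trivial. Hence
$$\sum_{t\le n}p_t+(T-n)=T-D_{n+1}\le\sum_{t\le T}\bar p_t+m. \tag{7}$$

*Step 4: the revenue terms.* Lemma A.2 with equal weights, together with (c), gives
$$\lambda\sum_tr(p_t)\ge\lambda\sum_tr(\bar p_t)-m\lambda r(\sigma(y))\ge\lambda\sum_tr(\bar p_t)-mc\beta. \tag{8}$$

*Step 5: summation.* Sum (4) and (5). Apply (6), (7), the bound $\mu\le c\beta$, and the equality case of (4). This gives
$$\lambda\sum_tr(p_t)-\sum_{t\le n}p_tz_t-h\sum_{t>n}p_tz_t\le\lambda\sum_tr(\bar p_t)-\sum_t\bar p_t\bar z_t+(m+1)(2c+3)\beta .$$
By (8),
$$\sum_t\bar p_t\bar z_t\le\sum_{t\le n}p_tz_t+h\sum_{t>n}p_tz_t+(m+1)(3c+3)\beta .$$
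Set $c_\alpha=3c+3$, divide by $\beta$, and add $Tw^s$. Using (1) and $1\le h\le H(\alpha)$, we obtain
$$W(\bar{\mathbf x})\le\sum_{t\le n}w_t+h\sum_{t>n}w_t+c_\alpha(m+1)\le H(\alpha)W(\mathbf x)+c_\alpha(m+1).\qquad∎$$

**Proof of Lemma C.1.** If $y\le0$, take $h=1$, $\lambda=0$ and $\mu=-y$. Conditions (a) and (c) are immediate. Condition (b) holds because $\sigma(z)z\ge\min\{z,0\}\ge y$.

Let $y>0$. Rescaling $r$ only rescales $\lambda$, so we may assume that $r(\sigma(y))=\sigma(y)^\alpha$. Then $r(p)\ge p^\alpha$ for $p\le\sigma(y)$, and $r(p)\le p^\alpha$ for $p\ge\sigma(y)$. It therefore suffices to treat $r(p)=p^\alpha$, for which $u=\sigma^\theta$. Also, (a) at $z=y$ gives $\mu\le\lambda u(y)$, so only the first half of (c) needs checking.

*Case 1: $\rho\le\rho(y)$ on $(0,y]$ and $\rho\ge\rho(y)$ on $[y,\infty)$.* Take $h=1$, $\lambda=\rho(y)$ and $\mu=0$. Conditions (a) and (b) follow directly, and $\lambda u(y)=y$.

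*Case 2: otherwise.* By Lemma 3.1, $\alpha>\alpha_0$ and
$$\rho(z_+)\le\rho(y)\le\rho(z_-). \tag{9}$$
Define $F,G:(0,1)\to\mathbb R$ by
$$F(\sigma(z)^\theta)=\begin{cases}z&z\le z_-\\ \rho(z_-)\,\sigma(z)^\theta&z\ge z_-,\end{cases}\qquad G(\sigma(z)^\alpha)=\begin{cases}\rho(z_+)\,\sigma(z)^\alpha&z\le z_+\\ \sigma(z)z&z\ge z_+.\end{cases}$$
Both are continuously differentiable, because $\rho'(z_\pm)=0$.

On its nonlinear piece, $F'=1/\big(\theta\sigma^\theta(1-\sigma)\big)$. This decreases in $z$ as long as $\sigma(z)\le\theta/\alpha$, that is, as long as $z\le\ln\theta$. Since $z_-<\ln\theta$, the function $F$ is concave.

On its nonlinear piece, $G'=(1+e^z+z)/(\alpha\sigma^\theta)$. The derivative of this expression in $z$ has the sign of
$$(e^z-\theta)+\frac{\psi(z)}{1+e^z}.$$
This is positive for $z\ge z_+>\ln\theta$, so $G$ is convex.

Next, we show that $F\le H(\alpha)G$. Since $G>0$, we need only consider $v$ with $F(v)>0$. By construction, $F(v)=v\rho(y_0)$ for some $y_0>0$ with $\sigma(y_0)^\theta\le v$. Likewise, $G(v)=v\rho(y_1)$ for some $y_1>0$ with $v\le\sigma(y_1)^\alpha$. The pair $(y_0,y_1)$ is admissible, so $F(v)/G(v)\le H(\alpha)$.

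Separating the hypograph of $F$ from the epigraph of $H(\alpha)G$ gives numbers $\lambda,\mu$, depending only on $\alpha$, such that
$$F(v)\le\lambda v-\mu\le H(\alpha)G(v)\qquad\text{for all }v\in(0,1).$$
Letting $v\to0$ shows that $\mu\ge0$. Since $F$ takes positive values, $\lambda>0$. Set $h=H(\alpha)$.

For (a), it suffices that $z\le F(\sigma(z)^\theta)$ for $z\le y$. This is an equality if $z\le z_-$. If $z_-<z\le y$, Lemma 3.1 and (9) give $\rho(z)\le\max\{\rho(z_-),\rho(y)\}=\rho(z_-)$, as required.

For (b), it suffices that $\sigma(z)z\ge G(\sigma(z)^\alpha)$ for $z\ge y$. This is an equality if $z\ge z_+$. If $y\le z<z_+$, then $\rho(z)\ge\min\{\rho(y),\rho(z_+)\}=\rho(z_+)$, as required.

Finally, $\lambda u(y)=\lambda y/\rho(y)\le\lambda y/\rho(z_+)$. Thus $c=\max\{1,\lambda/\rho(z_+)\}$ works in all cases. ∎

**Proof of Lemma C.2.** Let $d_1<\dots<d_N$ be the distinct points appearing in the two sums. Consider a block of consecutive points of this list that contains $j$ of the points $\bar D_t$. It lies in an interval $[\bar D_i,\bar D_{i'})$ with $i'-i\le j+1$. By Lemma A.1, it contains at most $j+m+1$ of the points $D_t$.

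For $v\ge0$, let $B(v)$ be the number of maximal blocks on which $g>v$. Counting over the indices of the two sums,
$$\#\{t:g(D_t)>v\}\le\#\{t:g(\bar D_t)>v\}+(m+1)B(v).$$
Integrate over $v\geq 0$. Counting each block by its first point gives
$$\int_0^\infty B(v)\,dv=g(d_1)+\sum_{l<N}\big(g(d_{l+1})-g(d_l)\big)^+\le g_1(d_1)+\sum_{l<N}\big(g_1(d_{l+1})-g_1(d_l)\big).$$
The right side equals $g_1(d_N)\le g_1(\bar D_{T+1})$. ∎

### C.2 The Lower Bound

**Lemma C.3.** *Let $0<y_0<y_1$ satisfy (2) strictly, and let $0<h<\rho(y_0)/\rho(y_1)$. For every large $T$, there is an instance with $r(p)=p^\alpha$, $\gamma=1$, $\beta=y_1$ and $\beta L_a\le1$, and a strategy $\hat{\mathbf x}$, such that:*

- *$\hat{\mathbf x}$ responds fully whenever its advantage exceeds $y_0$;*
- *every $\mathbf x$ with $U(\mathbf x)\ge U(\hat{\mathbf x})$ satisfies $W(\bar{\mathbf x})\ge hW(\mathbf x)+\Omega(T)$.*

**Proof of Theorem 4.1, Part 2.** Choose an admissible pair with $\rho(y_0)/\rho(y_1)>h$. Decrease $y_0$ slightly to make (2) strict, and apply Lemma C.3. ∎

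**Proof of Lemma C.3.** Let $s_i=\sigma(y_i)$. By the hypothesis on $h$, we can fix $\eta\in(0,1)$ with
$$(s_0/s_1)^\alpha<\eta<\frac{s_0y_0}{h\,s_1y_1}. \tag{10}$$
Let $M=(1-\eta)T$, $w^s=0$ and $a=z/\beta$. Here $z$ is any smooth function with $z(0)=0$ and $0<z'\le1$ such that
$$y_0-\tfrac1T\le z\le y_0\ \text{ on }[2y_1,M],\qquad y_1-\tfrac1T\le z\le y_1\ \text{ on }[M+2y_1,T].$$
All implied constants below are independent of $T$.

Every round generates at least $1-s_1$ data, so any strategy spends $O(1)$ rounds on each of the two ramps. In particular,
$$\beta W(\bar{\mathbf x})\ge Ts_0y_0-O(1). \tag{11}$$
Let $\hat{\mathbf x}$ be silent while its data is at most $M$ and respond fully afterwards. Then $U(\hat{\mathbf x})\ge\eta Ts_1^\alpha-O(1)$. By (10), this exceeds $Ts_0^\alpha$ for large $T$.

Suppose that $U(\mathbf x)\ge U(\hat{\mathbf x})$. Then $D_t>M$ in some round $t\le T$. Let $n+1$ be the first such round, and let $P=\sum_{t\le n}p_t$. Since $n=D_{n+1}+P>M+P$, fewer than $\eta T-P$ rounds follow round $n$. Therefore
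$$\eta Ts_1^\alpha-O(1)\le U(\mathbf x)\le Ps_0^{\alpha-1}+(\eta T-P)s_1^\alpha .$$
Because (2) is strict, $P=O(1)$. Hence
$$\beta W(\mathbf x)\le Py_0+\eta Ts_1y_1=\eta Ts_1y_1+O(1).$$
Together with (10) and (11), this proves the claim. ∎

### C.3 The Phase Transition

**Proof of Proposition 4.2.** *Part 1.* The case $\alpha=1$ is immediate, so let $\alpha>1$. Call a pair *tight* if (2) holds with equality, and *harmful* if $\rho(y_0)>\rho(y_1)$.

We first show that a harmful admissible pair yields a harmful tight one. By Lemma 3.1, a harmful pair has $y_0<z_+$ and $y_1>z_-$. Continuously raise $y_0$ to $z_-$ if it is smaller, and lower $y_1$ to $z_+$ if it is larger. Then move the two points toward each other. The pair remains harmful as long as $y_0<y_1$. Since (2) fails when the points meet, the pair is tight at some earlier moment.

A tight pair has $\rho(y_0)/\rho(y_1)=y_0/(y_1\sigma(y_1))$, so it is harmful exactly when $y_0>y_1\sigma(y_1)$. Thus $H(\alpha)>1$ if and only if
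$$\sigma(z\sigma(z))^{\alpha-1}<\sigma(z)^\alpha\qquad\text{for some }z>0 .$$
Taking logarithms shows that this is equivalent to $\alpha>\alpha^\star$.

Since $H\le K$, we have $\alpha^\star\ge\alpha_0>4.591$. At $z=1.42$, direct evaluation gives $-\ln\sigma(z)<0.216494$ and $-\ln\sigma(z\sigma(z))>0.276627$. Hence
$$\alpha^\star<1+\frac{0.216494}{0.060133}<4.601.$$

*Part 2.* For $\theta\ge4$, both $\psi(1)$ and $\psi(3/2)$ are negative. So $z_-<1$ and $z_+>3/2$, which gives
$$\big(\sigma(z_-)/\sigma(z_+)\big)^\theta<0.9^4<0.8<\sigma(z_+).$$
The pair $(z_-,z_+)$ is therefore admissible, and $H=K$.

*Part 3.* From $z_-<1$ and $\theta z_-=1+e^{z_-}$, we get $\theta z_-\to2$. Since $\ln\sigma(z)=-\ln2+z/2+O(z^2)$,
$$\rho(z_-)\sim\frac2\theta\cdot\frac{2^\theta}{e}.$$
From $z_+>\ln\theta$ and $\theta z_+=1+e^{z_+}$, we get $z_+\sim\ln\theta$ and $\theta(1-\sigma(z_+))=1/z_+\to0$. Hence $\rho(z_+)\sim\ln\theta$, and Part 2 gives the claim. ∎

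## D Proofs Omitted from Section 5

**Proof of Theorem 5.1.** The map $D\mapsto D+1-\Phi(z(D))$ is non-decreasing, so $D_t\ge\bar D_t$ by induction. Given this, the proofs of Lemma A.2 with $m=0$, Lemma A.3 and Theorem 3.2 apply with $\Phi$ in place of $\sigma$. It remains to show that $z/\Phi(z)^2$ is non-decreasing on $(0,\infty)$. By concavity, $\Phi$ is locally Lipschitz there, and almost everywhere
$$z\Phi'(z)\le\Phi(z)-\tfrac12\le\tfrac12\Phi(z).$$
Thus the logarithmic derivative $1/z-2\Phi'(z)/\Phi(z)$ is non-negative.

For the second claim, let $\Phi(z)=\frac12+z$ on $[-\frac12,\frac12]$, and let $\rho(z)=z/\Phi(z)^{\alpha-1}$. The left derivative of $\ln\rho$ at $1/2$ is $3-\alpha<0$. So some $y_0\in(0,1/2)$ satisfies
$$\rho(y_0)>\rho(1/2),\qquad \Phi(y_0)^{\alpha-1}<1=\Phi(1/2)^\alpha.$$
Both strict inequalities persist when $1/2$ is replaced by a slightly smaller $y_1$. The proof of Lemma C.3 uses only that the choice function is non-decreasing and Lipschitz, with $0<s_0<s_1<1$. It therefore applies with $h=1$. Its instances have $z'\le1$, so they satisfy the Lipschitz condition. ∎

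**Proof of Observation 5.2.** Take the instance constructed in Lemma C.3 with $y_0=1$ and $y_1=2$, but with any $0<\eta<s_0/(2h)$ and with
$$r(p)=\max\big\{p,\ s_0\min\{1,2p/\eta\}\big\}.$$
The ratio $r(p)/p$ is non-increasing. Serving $\eta/2$ users in each of the first $T-1$ rounds is feasible, since $q_t\ge1/2$, and earns $s_0$ per round. For large $T$, it reaches the upper plateau, so a full response in round $T$ brings the total above $Ts_0$.

A strategy with $D_T\le M$ earns at most $Ts_0$. Every optimal strategy therefore has $\sum_tp_t=T-D_{T+1}<\eta T$, and so $\beta W(\mathbf x)\le2\eta T$. Comparing with (11) proves the claim for large $T$. ∎

## E Proofs Omitted from Section 6

**Proof of Corollary 6.1.** For Part 1, take $k$ from Lemma A.3. For $t>k$, Lemma A.1 gives $z_t\ge\bar z_t>0$. The rule then forces $p_t=q_t\ge\bar p_t$, so $w_t\ge\bar w_t$ by (1). Lemma A.3 handles the first $k$ rounds.

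For Part 2, let $y_0=\sigma^{-1}(s)$ and $y_1=y_0+1$. For large $\alpha$, inequality (2) is strict and $\rho(y_0)/\rho(y_1)>h$. The strategy $\hat{\mathbf x}$ of Lemma C.3 obeys the $s$-rule. Every constrained optimum thus earns at least $U(\hat{\mathbf x})$, and the lemma applies. ∎
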